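\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Priority Changes Does a Self-Suspending Job Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler may fix the priority of a job at its release, as EDF-Like (EL) schedulers do, or revise it later. We study how many revisions are needed for sporadic tasks with dynamic self-suspension on one processor. The benchmark is the best deterministic online scheduler, and a faster processor does not shorten suspensions. Let $\Lambda$ be the largest ratio $D_i/(D_i-S_i)$, where $D_i$ is the relative deadline and $S_i$ the maximum suspension time of a task.

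We prove that every deterministic online priority scheduler with at most $q$ priority changes per job has a speedup factor of at least $\frac18\Lambda^{1/(2q+1)}$, even for implicit deadlines. We also give such a scheduler with speedup factor $O(\Lambda^{7/(q+1)})$ for implicit deadlines, and with an additional factor $O(\log(q+2))$ for constrained deadlines. Hence, for implicit deadlines, $\Theta(\log\Lambda/\log s)$ changes per job are necessary and sufficient at speed $s$, whenever $s$ exceeds an absolute constant and $\Lambda\geq s^2$. Each additional change can be worth an unbounded factor in speed. In contrast, for constrained deadlines, the best choice of EL priority points gains at most a factor of $4$ over task-level fixed priorities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A real-time task releases a stream of jobs, each of which must be completed by its deadline. A job \emph{self-suspends} when it leaves the processor to wait for a device, an accelerator or a remote service. Under the \emph{dynamic} self-suspension model, only the total execution time and the total suspension time of a job are bounded, and the two may interleave in any way. Under the \emph{segmented} model, the interleaving is prescribed, and speedup guarantees are available when the number of segments is bounded~\cite{chenliu14,huangchen16}. Both models are surveyed in~\cite{review}. This work concerns the dynamic model on one processor.

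Most results for this model are schedulability tests for a given policy. Task-Level Fixed-Priority (TFP) scheduling is analyzed in~\cite{cnh16}, and the choice of a good task order in~\cite{pass}. Tests for Earliest-Deadline-First (EDF) appear in~\cite{gbc20,aromolo22}. G\"unzel et al.~\cite{el} cover all \emph{EDF-Like} (EL) schedulers with one test. There, a job is ranked by a \emph{priority point}, namely its release time plus a task-specific offset. Further EL tests are proposed in~\cite{wang25}, one of which has been refuted~\cite{frichert26}.

Much less is known about which policy one should use. Chen~\cite{chen16} showed that TFP, EDF, Least-Laxity-First and Earliest-Deadline-Zero-Laxity (EDZL) have unbounded speedup factors if suspensions are not accelerated. G\"unzel et al.\ search experimentally for better priority points. They also place EL in the chain
\begin{equation}\label{eq:chain}
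\mathrm{TFP}\subseteq\mathrm{EL}\subseteq\mathrm{JFP}\subseteq\mathrm{TDP},
\end{equation}
where JFP and TDP stand for Job-Level Fixed-Priority and Task-Level Dynamic-Priority scheduling. This raises the question of how far along the chain one has to go in order to schedule self-suspending tasks well.

The last inclusion spans a wide range. Dual-priority scheduling~\cite{dual} and EDZL promote a job once, job splitting~\cite{splitting} moves its priority point a prescribed number of times, and other policies revise priorities without limit. We therefore consider the class $\Pcal_q$ of all schedulers that move the priority point of each job at most $q$ times. Without suspension, $q=0$ is enough because EDF is optimal. With suspension, no fixed $q$ is enough. For implicit deadlines, we determine the required number up to a constant factor.

\noindent\textbf{\underline{Contributions}:}
\begin{itemize}
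\item In Section~\ref{sec:fixed}, we show that every constrained-deadline task set that is schedulable by some EL scheduler is schedulable by TFP at speed $4$.
\item In Section~\ref{sec:lower}, we prove the lower bound $\frac18\Lambda^{1/(2q+1)}$ on the speedup factor of every scheduler in $\Pcal_q$, where $\Lambda=\max_i D_i/(D_i-S_i)$. The scheduler may use the entire history and any amount of computation. The same construction separates $\Pcal_q$ from $\Pcal_{q+1}$ by an unbounded factor for every $q$.
\item In Section~\ref{sec:upper}, we present a scheduler in $\Pcal_q$ with speedup factor $O(\Lambda^{7/(q+1)})$ for implicit deadlines and $O(\Lambda^{7/(q+1)}\log(q+2))$ for constrained deadlines. These bounds depend neither on the number of tasks nor on the range of their periods. For implicit deadlines, they give the tight trade-off $q=\Theta(\log\Lambda/\log s)$ for all sufficiently large speeds $s\leq\sqrt\Lambda$. In particular, a constant speedup factor costs $\Theta(\log\Lambda)$ changes per job.
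\end{itemize}
The upper bounds are relative to deterministic online schedulers, not to clairvoyant ones. Their constants are large, and we have not optimized them.

Several ingredients have precedents. For $q=0$, our hard instance sets a short task against a long, heavily suspending one, as in~\cite{chen16}. Chen, Megow and Schewior~\cite{cms} measure load on unions of intervals and split the laxity of a job into equal budgets in their work on online machine minimization. Tracking a fluid reference schedule and metering load with leaky buckets are standard in packet scheduling~\cite{gps}.

\section{System Model}
\label{sec:model}

We consider a set $\Tbb$ of $n$ sporadic tasks on one preemptive processor in continuous time. Task $\tau_i=(C_i,S_i,D_i,T_i)$ has worst-case execution time $C_i>0$, maximum suspension time $S_i$, relative deadline $D_i$ and minimum inter-arrival time $T_i$. Deadlines are \emph{constrained} throughout, with $0\leq S_i<D_i\leq T_i$. They are \emph{implicit} if $D_i=T_i$ for all $i$. We call
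\[
L_i:=D_i-S_i \quad\text{and}\quad \Lambda(\Tbb):=\max_i D_i/L_i
\]
the \emph{ready budget} of $\tau_i$ and the \emph{suspension ratio} of $\Tbb$.

A job $J$ inherits the parameters $C_J,S_J,D_J,L_J$ of its task. It is released at a time $r_J\geq0$ and must finish by the end of its \emph{window} $W_J=[r_J,r_J+D_J)$. It consists of finitely many alternating computation and suspension segments of positive length, with totals of at most $C_J$ and $S_J$. It may begin and end with either kind. During a computation segment the job is \emph{ready}, and it either \emph{runs} or \emph{waits}. At speed $s$, the processor completes $s$ units of work per time unit, while suspensions keep their length. We write $|Z|$ for the total length of a set $Z$ of times.

An \emph{online scheduler} is deterministic and knows the task parameters and the past. It learns of a release only when it occurs, and of the length of a segment only when the segment ends. It may idle or divide the processor among ready jobs in piecewise constant shares. It \emph{schedules} $\Tbb$ if it meets all deadlines for every legal job sequence. We call $\Tbb$ \emph{online feasible} if some online scheduler schedules it at speed $1$.

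\begin{defn}[Priority changes]
A \emph{priority scheduler} is an online scheduler that keeps a real priority point for each unfinished job and always runs the ready job with the smallest one. Ties follow a fixed order of the jobs. The scheduler belongs to $\Pcal_q$ if it changes the priority point of each job at most $q$ times after assigning it at the release.
\end{defn}

An EL scheduler gives a job $J$ of $\tau_i$ the priority point $r_J+\Pi_i$ for a constant $\Pi_i$. Thus EL schedulers belong to $\Pcal_0$, which is the class of online JFP schedulers.

\begin{defn}[Speedup factor]
A pair $(q,s)$ \emph{suffices} for $\Lambda\geq1$ if every online feasible task set with suspension ratio at most $\Lambda$ is scheduled at speed $s$ by some member of $\Pcal_q$. The infimum of all such $s$ is $\sigma(q,\Lambda)$. We use these notions both for implicit and for constrained deadlines.
\end{defn}

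The following two lemmas are used throughout.

\begin{lem}[Ready budget]\label{lem:budget}
An online scheduler schedules $\Tbb$ if and only if, for every legal job sequence, each job $J$ is ready for at most $L_J$ time units.
\end{lem}
\begin{proof}
The response time of $J$ is its ready time plus its suspension time, so the condition is sufficient. Suppose that $J$ is ready for more than $L_J$. Append a final suspension that raises its total suspension time to $S_J$. The scheduler cannot notice this before the original end of $J$, so the response time exceeds $L_J+S_J=D_J$.
\end{proof}

A schedule is \emph{sound up to $t$} if no job has exceeded its ready budget by time $t$. Before $t$, jobs are then pending only inside their windows. In particular, each task has at most one pending job.

\begin{lem}[Demand on a set]\label{lem:demand}
Let $\Tbb$ be online feasible, let $Z$ be a finite union of bounded intervals, and let $0<\beta\leq1$. Let $\mathcal J$ be a finite set of jobs with legal release times and $|Z\cap W_J|\geq\beta L_J$ for all $J\in\mathcal J$. Then $\sum_{J\in\mathcal J}C_J\leq2|Z|/\beta$. If $\beta=1$, the sum is at most $|Z|$.
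\end{lem}
\begin{proof}
Let $\beta=1$, and let $t_J$ be the first time with $|Z\cap[r_J,t_J)|=L_J$. Fix $\zeta>0$. Each job requests $C_J$ units of work. In every gap of $Z$ before $t_J$, once $J$ has received $\zeta$ units of work, it suspends until the gap ends. Its total suspension is at most $t_J-r_J-L_J\leq S_J$.

Until it finishes, $J$ is ready throughout $Z\cap[r_J,t_J)$. By Lemma~\ref{lem:budget}, a successful scheduler completes it by $t_J$. All of its work is then done inside $Z$, except for at most $\zeta$ per gap. Letting $\zeta\to0$ gives $\sum C_J\leq|Z|$.

For $\beta<1$, consider a fluid queue that is filled at rate $1/\beta$ during $Z$ and drained at rate $1$. Let $Z^+$ be the set of times at which it is busy, so that $|Z^+|=|Z|/\beta$. Define $Z^-$ in the same way with time reversed, and let $Y=Z^+\cup Z^-$. If $W_J\subseteq Y$, then $|Y\cap W_J|\geq L_J$. Otherwise, both queues are empty at some $x\in W_J$. The forward queue drains, within $W_J$ and before $x$, all fluid that entered there. The backward queue does the same after $x$. Hence $|Y\cap W_J|\geq|Z\cap W_J|/\beta\geq L_J$. The first case, applied to $Y$, completes the proof.
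\end{proof}

\section{Capabilities and Limitations of a Fixed Priority Point}
\label{sec:fixed}

We first show that the leftmost inclusion in~\eqref{eq:chain} is worth at most a constant factor on every task set.

\begin{prop}[EL versus TFP]\label{prop:el}
Suppose that an EL scheduler with offsets $\Pi_i$ schedules a constrained-deadline task set at speed $1$. Number the tasks by nondecreasing $\Pi_i-S_i$. Then TFP, with smaller indices first, schedules the task set at speed $4$.
\end{prop}
\begin{proof}
Fix $k$, and let $y_j=\lfloor S_k/T_j\rfloor+1$ and $V=C_k+\sum_{j<k}y_jC_j$. We first show that $V\leq L_k$.

Release a job $J$ of $\tau_k$ at a large time $r$, and fix a small $\zeta>0$. For $j<k$ and $0\leq i<y_j$, release a job of $\tau_j$ at $r+iT_j-S_j-\zeta$ that suspends for $S_j$ and then computes for $C_j$. Its priority point is less than $r+S_k+\Pi_j-S_j\leq r+\Pi_k$. Thus the set $Y$ of times at which these jobs run does not depend on $J$. All of them are ready before $r+S_k$, so their remaining work after that time is done without a break.

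In each gap of $Y$ within $[r,r+S_k)$, let $J$ compute for $\zeta$ and suspend for the rest of the gap. The number of gaps is bounded independently of $\zeta$, so $J$ is unfinished at $r+S_k$. It therefore waits throughout $Y\cap[r,\infty)$, and it also runs for $C_k$. Lemma~\ref{lem:budget} gives $V-\zeta\leq L_k$, and we let $\zeta\to0$.

Now use TFP at speed $4$ and consider a job of $\tau_k$. By induction, all jobs of $\tau_1,\dots,\tau_{k-1}$ and all earlier jobs of $\tau_k$ meet their deadlines. The first $S_k+V\leq D_k$ time units after the release meet at most $(S_k+V)/T_j+2\leq3y_j+V/T_j$ windows of $\tau_j$. Since $\sum_jC_j/T_j\leq1$, these jobs and the job itself bring less than $4V$ units of work. In this interval the job is thus ready for less than $V$ and suspended for at most $S_k$, so it finishes.
\end{proof}

Fixed priorities also give a guarantee that is linear in the suspension ratio.

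\begin{prop}\label{prop:dm}
Deadline-monotonic TFP schedules every online feasible constrained-deadline task set $\Tbb$ at any speed $s>3\Lambda(\Tbb)$.
\end{prop}
\begin{proof}
Consider the first time at which a job $J$ has been ready for $L_J$. Every job that ran while $J$ was ready has its window in $[r_J-D_J,r_J+2D_J)$. By Lemma~\ref{lem:demand}, these jobs bring at most $3D_J$ units of work. Hence $L_J\leq3D_J/s<L_J$, a contradiction.
\end{proof}

The case $q=0$ of the next section shows that this is optimal up to a constant factor among all schedulers in $\Pcal_0$.

\section{A Lower Bound for Few Priority Changes}
\label{sec:lower}

Fix an integer $q\geq0$ and a speed $s\geq1$. Let $m=q+1$, and let $T\geq(m^2+2)(8s)^{2m}$ be an integer multiple of $8$. The implicit-deadline task set $\Tbb_{q,s}$ consists of a \emph{short} task $\tau_0=(\frac12,0,1,1)$ and $m$ \emph{long} tasks
\[
\tau_i=(L_i/4,\;T-L_i,\;T,\;T),\qquad L_i=\frac{T}{(8s)^{2i-1}},
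\]
for $i=1,\dots,m$. Its suspension ratio is $(8s)^{2q+1}$, and for $i\geq1$ we have
\begin{equation}\label{eq:sizes}
\sum_{j>i}L_j\leq\frac{L_i}{63s^2},\qquad m^2+2\leq\frac{L_i}{8s}.
\end{equation}

Intuitively, the long jobs have to be ordered by their budgets. A short job may overtake a long job only after being delayed by it, since otherwise the long job loses too much of its budget. The short job must therefore overtake the long jobs one by one, which takes $q+1$ changes.

\subsection{Feasibility of the Task Set}

\begin{lem}\label{lem:feasible}
$\Tbb_{q,s}$ is online feasible. Moreover, a member of $\Pcal_{q+1}$ schedules it at speed $q+1$.
\end{lem}
\begin{proof}
In both schedulers, a long task with a larger index precedes one with a smaller index. Consider a job $J$ of $\tau_i$, $i\geq1$, while the schedule is sound. Its window meets at most two windows of each other long task. By~\eqref{eq:sizes}, the work of $\tau_i,\dots,\tau_m$ in $W_J$ is at most $C_i+2\sum_{j>i}C_j\leq L_i/3$.

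For the first claim, reserve half of the processor for $\tau_0$ and half for the long tasks. A short job is ready for at most $1$, and $J$ for at most $2L_i/3$.

For the second claim, a short job starts below all long tasks. It overtakes the next one each time it has waited another $1/(2m)$ time units. It makes at most $m$ changes, waits for at most $1/2$ and runs for at most $1/(2m)$. Before overtaking $\tau_i$, it has waited $1/(2m)$ for jobs of $\tau_i,\dots,\tau_m$. Hence the short jobs released in $W_J$ delay $J$ by at most $L_i/3$ in total, and an earlier one adds at most $1/2$. So $J$ is ready for at most $2L_i/3+1/2<L_i$.
\end{proof}

\subsection{The Adversary}

Assume that $\Acal\in\Pcal_q$ schedules $\Tbb_{q,s}$ at speed $s$. We build a job sequence while observing $\Acal$. Each decision depends only on the strict past. As $\Acal$ is deterministic and online, it behaves identically when it is given the finished sequence.

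One job $K_i$ of each long task is released at time $0$. We divide $[0,7T/8)$ into \emph{slots} of length $1$, and each slot into \emph{steps} of length $\eta=1/(2mT)$. At the start of each step, every long job is declared \emph{awake} or \emph{parked}. An awake job ends its suspension, if any, and stays ready. A job that becomes parked runs for $\eta^2$ more time units, whenever $\Acal$ permits, and then suspends until it is declared awake. Long jobs are parked unless stated otherwise.

A slot is \emph{spoiled} if it is the first one or if the priority point of a long job changes in it. All other slots are \emph{good}. At most $qm+1\leq m^2$ slots are spoiled. In the first slot we do nothing. In each later slot we apply one of the following cases, according to the order of the long jobs just before the slot. If a long job changes its priority point, all long jobs are parked from the next step to the end of the slot.

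\textbf{Case A:} Some $K_i$ has higher priority than $K_{i+1}$. We keep one such pair awake for the whole slot and release no short job.

\textbf{Case B:} The priorities increase from $K_1$ to $K_m$. At the start of the slot we release a short job with $1/2$ unit of work. Its \emph{rank} is the number of long jobs with lower priority. We maintain a \emph{stage} $i$, initially $0$. At the start of each step after the first, let $\rho$ be the rank just before the step. If $\rho=i$, we increase $i$ by one. Then:
\begin{itemize}
\item if $\rho<i$, only $K_i$ is awake (a \emph{blocking step});
\item if $\rho>i$, only $K_{i+1}$ is awake (a \emph{delaying step}).
\end{itemize}
The stage never exceeds $m$. Otherwise the short job would have taken all $m+1$ ranks $0,\dots,m$, although it has at most $q+1=m$ different priority points.

A time is \emph{irregular} if a parked job runs, or if it lies in a step in which the short job is released or changes its priority point. Each cause accounts for at most $m\eta$ per slot, so a slot contains at most $1/T$ irregular time. In Case~B, let $U$ and $G$ be the regular time that the slot has spent so far in blocking and in delaying steps. At the first step boundary with
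\begin{equation}\label{eq:stop}
G\geq\nu(1+U),\qquad\text{where }\nu:=\frac1{5s},
\end{equation}
we \emph{stop} and park all long jobs for the rest of the slot.

\begin{lem}\label{lem:slot}
Consider a good slot whose short job, if any, meets its deadline. Let $u_i$ be the regular time for which $K_i$ runs in the slot, and $v_i$ the time for which it waits. Then
\[
\sum_jv_j\geq\nu\qquad\text{and}\qquad\nu u_i\leq\sum_{j>i}v_j\quad\text{for all }i.
\]
\end{lem}
\begin{proof}
In Case~A we have $v_{i+1}=1$, $u_i\leq1$ and $u_j=0$ for $j\neq i$, which gives both claims.

Consider Case~B while the short job is unfinished. At regular times in stage $i$, either $K_i$ runs (blocking), or the short job runs while $K_{i+1}$ waits (delaying). We stop before the short job finishes. Otherwise, at the last step boundary before its completion, we would have
\[
G\geq\frac1{2s}-\eta-\frac1T\geq2\nu\geq\nu(1+U).
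\]
At the stop, $\sum_jv_j\geq G\geq\nu$.

If stage $i$ is not reached, then $u_i=0$. Otherwise, let $G'$ and $U'$ be the values at its beginning, where~\eqref{eq:stop} does not hold. Then $G-G'\geq\nu(U-U')\geq\nu u_i$. All of $G-G'$ is waiting time of jobs $K_j$ with $j>i$.
\end{proof}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $q\geq0$ and $s\geq1$. The set $\Tbb_{q,s}$ of $q+2$ implicit-deadline tasks is online feasible and has suspension ratio $(8s)^{2q+1}$, but no member of $\Pcal_q$ schedules it at speed $s$.
\end{thm}
\begin{proof}
Feasibility is Lemma~\ref{lem:feasible}. We show that the adversary is legal and that it makes the long jobs wait too long.

Each $K_i$ is suspended for at most $7T/8\leq S_i$. We prove by induction that, at every slot boundary, $K_i$ has run for less than $C_i/s-1$. This holds at time $0$. If it holds before a slot, the history up to the end of that slot can be completed to a legal job sequence. Hence all short jobs so far meet their deadlines, and each $K_j$ has waited for at most $L_j$ by Lemma~\ref{lem:budget}. We add up regular time in good slots, spoiled slots and irregular time. By Lemma~\ref{lem:slot} and~\eqref{eq:sizes}, $K_i$ has run for at most
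\[
\frac1\nu\sum_{j>i}L_j+m^2+1\leq\frac{5L_i}{63s}+\frac{L_i}{8s}-1<\frac{C_i}{s}-1.
\]

There are at least $7T/8-m^2\geq3T/4$ good slots. By Lemma~\ref{lem:slot}, the long jobs wait for at least $3T\nu/4=\frac65L_1$ in total. Their budgets add up to at most $\frac{64}{63}L_1$, which contradicts Lemma~\ref{lem:budget}.
\end{proof}

\begin{cor}[Strict hierarchy]\label{cor:hierarchy}
For all $q\geq0$ and $f\geq1$, some implicit-deadline task set is scheduled by a member of $\Pcal_{q+1}$ at speed $1$, but by no member of $\Pcal_q$ at speed $f$.
\end{cor}
\begin{proof}
Take $\Tbb_{q,s}$ with $s=f(q+1)$ and divide all execution times by $q+1$. Apply Lemma~\ref{lem:feasible} and Theorem~\ref{thm:lower}.
\end{proof}

\section{A Scheduler with Few Priority Changes}
\label{sec:upper}

Our scheduler places jobs on integer \emph{levels}. A job earns a promotion by being ready, and each promotion entitles it to a limited amount of work. As a result, the processor time spent on high levels decays geometrically. A job that has climbed far enough is hardly delayed any more.

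The difficulty is that jobs with much longer windows can occupy a high level throughout the window of a new job, and that such situations can be nested arbitrarily deep. A new job therefore starts a fixed distance below the levels that have recently been busy.

Section~\ref{sec:rule} defines the scheduler in terms of \emph{clocks} that trigger the promotions, and Section~\ref{sec:levels} analyzes it. Sections~\ref{sec:constrained} and~\ref{sec:implicit} construct the clocks. Section~\ref{sec:tradeoff} combines the results.

\subsection{The Scheduling Rule}
\label{sec:rule}

Fix integers $p,c\geq1$ and a bound $\Lambda\geq\Lambda(\Tbb)$, and set
\[
N=2p+c+1,\qquad\alpha=\frac1{2N},\qquad\eps=\frac{\alpha}{6\Lambda}.
\]

\begin{defn}[Clocks]\label{def:clock}
A \emph{clock rule} gives each job $J$ a value $a_J(t)$ that starts at $0$ and grows at a rate determined by the set of ready jobs. Let $a_J(Z)$ be its growth during a set $Z$. The rule has \emph{weight} $w>0$ if every schedule that is sound up to $t$ satisfies the following:
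\begin{itemize}
\item \textbf{A1:} $a_J$ grows only while $J$ is ready, at rate at most $1/L_J$.
\item \textbf{A2:} If $J$ has been ready for $L_J$ by time $t$, then $a_J(t)\geq\frac12$.
\item \textbf{A3:} For every finite union of intervals $Z\subseteq[0,t)$,
\[
\sum_{J:\;a_J(Z)\geq\alpha/2}C_J\,a_J(Z)\leq w|Z|.
\]
\end{itemize}
\end{defn}

Let $Z_h$ be the set of times at which the running job has level at least $h$. The \emph{backlog} of level $h$ at time $t$ is
\begin{equation}\label{eq:backlog}
B_h(t)=\max_{\ell\geq0}\bigl(|Z_h\cap[t-\ell,t)|-\eps\ell\bigr).
\end{equation}
The scheduler is given in Algorithm~\ref{alg:levels}. The starting level $b_J$ exists because $B_h(r_J)=0$ for large $h$. Using the negated level as the priority point, each job undergoes at most
\begin{equation}\label{eq:changes}
(N-1)+(c-1)=2p+2c-1
\end{equation}
changes.

\begin{algorithm}[t]
\small
\caption{Level scheduler.}
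\label{alg:levels}
\begin{algorithmic}[1]
\State \textbf{Release:} Place $J$ on the least level $b_J\geq0$ that satisfies $B_{b_J+p+1}(r_J)\leq\eps D_J$.
\State \textbf{Promotion:} Raise $J$ by one level when $a_J$ reaches each of $\alpha,2\alpha,\dots,(N-1)\alpha$.
\State \textbf{Demotion:} Lower $J$ by one level when its completed work reaches each of $C_J/c,2C_J/c,\dots,(c-1)C_J/c$. A simultaneous promotion is applied first.
\State \textbf{Dispatch:} Run a ready job of the highest level. Break ties by task index.
\end{algorithmic}
\end{algorithm}

\subsection{Examination of the Levels}
\label{sec:levels}

The first lemma shows that work above the starting level is paid for by time spent ready.

\begin{lem}\label{lem:credit}
Let $h\geq b_J$, and suppose that $J$ has been promoted $u$ times to a level above $h$ before time $t$. Then $a_J(Z_h\cap[0,t))\geq u\alpha$, and before $t$ the job completes at most $uC_J/c$ units of work on levels above $h$.
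\end{lem}
\begin{proof}
Each such promotion starts from a level of at least $h$. The level has not risen since the previous promotion or the release, so it was at least $h$ throughout this period. In this period the clock grew by $\alpha$. It grew only while $J$ was ready, and all those times belong to $Z_h$.

The demotions cut the work of $J$ into portions of size at most $C_J/c$. Suppose that $y\geq1$ portions are executed at least partly above level $h$. The level does not fall during a portion, so the first $y-1$ of them end with a demotion from a level above $h$. The job starts at a level of at most $h$, and it is above $h$ at some time during the last of the $y$ portions. By that time, its promotions to levels above $h$ outnumber its demotions from such levels. Hence $u\geq y$.
\end{proof}

For the next two lemmas, fix a job $J$ with release time $r$ and relative deadline $D$. Fix also a time $t\in(r,r+D]$ up to which the schedule is sound. We cut off all sets $Z_h$ at $t$ and define
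\[
h_0=b_J+p+1,\qquad x_h=\sup_{\ell\geq D}\frac{|Z_h\cap[t-\ell,t)|}{\ell}.
\]
Then $x_h\leq1$, and $x_h=0$ for large $h$. Let $h\geq h_0$ and $\ell\geq D$. We split the jobs that run above level $h$ during $[t-\ell,t)$ according to their starting level.

\begin{lem}[Jobs that started low]\label{lem:low}
The jobs $K$ with $b_K\leq h$ run above level $h$ for at most $\theta x_h\ell$ time units during $[t-\ell,t)$, where $\theta=8Nw/(cs)$.
\end{lem}
\begin{proof}
Let $Z=Z_h\cap[t-2\ell,t)$, and let $K$ be such a job that runs above level $h$ during $[t-\ell,t)$. Then $r_K>t-\ell-D_K$. We claim that $a_K(Z_h\setminus Z)\leq\alpha/2$.

If $D_K\leq\ell$, then $K$ is released after $t-2\ell$ and the claim is trivial. If $D_K>\ell$, the part of $W_K$ before $t-2\ell$ lies in $[r-2D_K,r)$. We have $Z_h\subseteq Z_{h_0}$, and $B_{h_0}(r)\leq\eps D$ by the choice of $b_J$. Therefore
\[
|Z_h\cap[r-2D_K,r)|\leq\eps D+2\eps D_K\leq3\eps D_K.
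\]
By A1, the clock of $K$ grows by at most $3\eps\Lambda=\alpha/2$ on this set, as claimed.

Let $u\geq1$ be the number of promotions of $K$ in Lemma~\ref{lem:credit}. Then $a_K(Z)\geq u\alpha-\alpha/2\geq u\alpha/2$. Its work above level $h$ is thus at most $uC_K/c\leq(4N/c)\,C_Ka_K(Z)$. By A3, these jobs need at most $4Nw|Z|/(cs)$ time units in total. Finally, $|Z|\leq2\ell x_h$.
\end{proof}

\begin{lem}[Jobs that started high]\label{lem:high}
The jobs $K$ with $b_K>h$ run for at most $\kappa x_{h+p+1}\ell$ time units during $[t-\ell,t)$, where $\kappa=4/\eps=48N\Lambda$.
\end{lem}
\begin{proof}
Let $g=h+p+1$, and let $K$ be such a job that runs during $[t-\ell,t)$. Level $h$ was rejected at its release, so $B_g(r_K)>\eps D_K$. By~\eqref{eq:backlog}, some interval $I_K=[r_K-\ell_K,\,r_K+D_K)$ with $\ell_K\geq0$ satisfies $|Z_g\cap I_K|>\eps|I_K|$. This interval contains $W_K$ and meets $[t-\ell,t)$.

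If $|I_K|>\ell$ for some $K$, then $Z_g\cap I_K\subseteq[t-2|I_K|,t)$. Hence $x_g>\eps/2$, and the claimed bound exceeds $\ell$.

Otherwise, all intervals $I_K$ start after $t-2\ell$. Choose a minimal subfamily with the same union. No point lies in three of its members. The union therefore has length at most
\[
\frac2\eps\,|Z_g\cap[t-2\ell,t)|\leq\frac4\eps\,x_g\ell,
\]
and it contains all times before $t$ at which these jobs run.
\end{proof}

\begin{thm}[Sufficient Speed]\label{thm:upper}
Let $\Tbb$ have constrained deadlines and a clock rule of weight $w$. Then Algorithm~\ref{alg:levels} schedules $\Tbb$, with at most $2p+2c-1$ priority changes per job, at every speed
\begin{equation}\label{eq:speed}
s>\frac{16Nw}{c}\,(96N\Lambda)^{1/p}.
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:budget}, it is enough to show that no job uses up its ready budget. Suppose otherwise. Let $t$ be the first time at which a budget is used up or a clock reaches $\frac12$. The schedule is sound up to $t$. By A2, the clock of some job $J$ reaches $\frac12=N\alpha$ at $t$. We use the notation above for $J$ and $t$.

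While its clock grew from $(N-1)\alpha$ to $N\alpha$, the job had level at least
\[
b_J+(N-1)-(c-1)=h_0+p.
\]
By A1, it was ready for at least $\alpha L_J$ in this period. Hence
\begin{equation}\label{eq:dense}
x_{h_0+p}\geq\alpha/\Lambda.
\end{equation}

On the other hand, Lemmas~\ref{lem:low} and~\ref{lem:high} give
\begin{equation}\label{eq:recurrence}
x_{h+1}\leq\theta x_h+\kappa x_{h+p+1}\qquad\text{for all }h\geq h_0.
\end{equation}
Let $\gamma=2\theta$. Condition~\eqref{eq:speed} says that $\kappa\gamma^p<\frac12$. The maximum $M=\max_{i\geq0}x_{h_0+i}/\gamma^i$ exists, since only finitely many terms are nonzero. It is positive by~\eqref{eq:dense}. For $i\geq1$, inequality~\eqref{eq:recurrence} yields
\[
x_{h_0+i}\leq\theta M\gamma^{i-1}+\kappa M\gamma^{i+p}<M\gamma^i.
\]
So the maximum is attained at $i=0$, and $M\leq1$. It follows that $x_{h_0+p}\leq\gamma^p<1/(2\kappa)<\alpha/\Lambda$, contradicting~\eqref{eq:dense}.
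\end{proof}

\subsection{Clocks for Constrained Deadlines}
\label{sec:constrained}

The simplest clock shows the fraction of the ready budget that a job has used.

\begin{lem}\label{lem:simpleclock}
Let $\Tbb$ be online feasible with constrained deadlines. The rule under which $a_J$ grows at rate $1/L_J$ whenever $J$ is ready has weight $2+2\ln(4N)$.
\end{lem}
\begin{proof}
A1 and A2 are immediate. For A3, let $F(\beta)$ be the sum of $C_J$ over all jobs with $a_J(Z)\geq\beta$. These jobs satisfy $|Z\cap W_J|\geq\beta L_J$, so $F(\beta)\leq2|Z|/\beta$ by Lemma~\ref{lem:demand}. Soundness gives $a_J(Z)\leq1$. With $\beta_0=\alpha/2=1/(4N)$, the sum in A3 equals
\[
\beta_0F(\beta_0)+\int_{\beta_0}^1F(\beta)\,d\beta\leq(2+2\ln(4N))\,|Z|.\qedhere
\]
\end{proof}

\subsection{Clocks for Implicit Deadlines}
\label{sec:implicit}

For implicit deadlines we remove the logarithm. The clock of a job is slowed down while certain other jobs are ready, and these are chosen so that this happens rarely. Let $\delta_i=C_i/L_i$ and $\lambda_i=L_i/T_i$. We define a strict partial order by
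\[
\tau_j\prec\tau_k\quad\Longleftrightarrow\quad8L_j\leq L_k\ \text{ and }\ 8\lambda_j\leq\lambda_k.
\]

\begin{lem}\label{lem:antichain}
If $\Tbb$ is online feasible with implicit deadlines, then every set of pairwise incomparable tasks satisfies $\sum\delta_i\leq64$.
\end{lem}
\begin{proof}
Let $\hat L_i\in[2L_i,4L_i)$ and $\hat\lambda_i\in[\lambda_i,2\lambda_i)$ be integer powers of two. Then $\hat\lambda_i\leq1$ and $\hat T_i:=\hat L_i/\hat\lambda_i\geq T_i$. Split the set into $16$ groups according to the two exponents modulo $4$. Within a group, $\hat L_j<\hat L_k$ together with $\hat\lambda_j<\hat\lambda_k$ would imply $\tau_j\prec\tau_k$. We can therefore number a group so that
\[
\hat L_1\leq\dots\leq\hat L_e\qquad\text{and}\qquad\hat\lambda_1\geq\dots\geq\hat\lambda_e.
\]

A \emph{$1$-block} is an interval of length $\hat T_1$ whose first $\hat L_1$ time units are marked. A \emph{$k$-block} begins with $\hat L_k/\hat L_{k-1}$ consecutive $(k-1)$-blocks, of total length $\hat L_k/\hat\lambda_{k-1}\leq\hat T_k$. It is padded with unmarked time to length $\hat T_k$. A $k$-block thus has $\hat L_k$ marked time units.

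Every prefix of length $y$ of a $k$-block has at least $\hat\lambda_ky$ marked time units. For $k=1$ this is clear. For $k>1$, it follows by induction if the prefix ends before the padding, and from $\hat L_k=\hat\lambda_k\hat T_k$ otherwise.

Let $Z$ be the marked part of one $e$-block. Release a job of $\tau_k$ at the start of each of the $|Z|/\hat L_k$ many $k$-blocks in it. These releases are legal, and each window contains at least $\hat\lambda_kT_k\geq L_k$ time units of $Z$. Lemma~\ref{lem:demand} gives $\sum_kC_k/\hat L_k\leq1$. Hence $\sum_k\delta_k\leq4$ in each group.
\end{proof}

\begin{lem}\label{lem:lanes}
Every online feasible implicit-deadline task set has a clock rule of weight $65$, for all $p$ and $c$.
\end{lem}
\begin{proof}
Take $n_i=\lceil n\delta_i\rceil$ mutually incomparable copies of each $\tau_i$, and order copies of different tasks by $\prec$. By Lemma~\ref{lem:antichain}, an antichain has at most $64n+n$ copies. By Dilworth's theorem~\cite{dilworth}, a finite partial order can be partitioned into as many chains as its largest antichain has elements. We obtain at most $65n$ chains, which we call \emph{lanes}. Task $\tau_i$ lies on $n_i$ different lanes.

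At any time, a lane \emph{serves} the ready job of its smallest task that has one. The clock of a job of $\tau_i$ that is served by $y$ lanes grows at rate $y/(n_iL_i)$. This gives A1. The rate multiplied by $C_i$ is at most $y/n$. Each lane serves at most one job, so these products add up to at most $65$ at all times. This gives A3.

For A2, consider a job $J$ of $\tau_k$ and one of its lanes. Let $\tau_j$ be the $i$-th task below $\tau_k$ on this lane. At most $T_k/T_j+2$ windows of $\tau_j$ meet $W_J$. By soundness, the jobs of $\tau_j$ are ready in $W_J\cap[0,t)$ for at most
\[
\lambda_jT_k+2L_j\leq3\cdot8^{-i}L_k
\]
time units. The sum over all $i\geq1$ is less than $L_k/2$. If $J$ has been ready for $L_k$, each of its $n_k$ lanes has therefore served it for at least $L_k/2$. Hence $a_J(t)\geq\frac12$.
\end{proof}

\subsection{The Trade-Off}
\label{sec:tradeoff}

\begin{thm}[Speed versus Priority Changes]\label{thm:main}
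There is an absolute constant $A$ such that, for all $q\geq0$ and $\Lambda\geq1$,
\[
\tfrac18\,\Lambda^{1/(2q+1)}\leq\sigma(q,\Lambda)\leq A\,\Lambda^{7/(q+1)}
\]
for implicit deadlines, and
\[
\tfrac18\,\Lambda^{1/(2q+1)}\leq\sigma(q,\Lambda)\leq A\,\Lambda^{7/(q+1)}\log_2(q+2)
\]
for constrained deadlines.
\end{thm}
\begin{proof}
Speeds below $1$ fail on the single task $(1,0,1,1)$. Every speed $s\geq1$ with $(8s)^{2q+1}\leq\Lambda$ fails by Theorem~\ref{thm:lower}. This proves the lower bounds.

For $q\leq2$, the upper bounds follow from Proposition~\ref{prop:dm}. For $q\geq3$, choose $c=p=\lfloor(q+1)/4\rfloor\geq(q+1)/7$. By~\eqref{eq:changes}, a job undergoes at most $4p-1\leq q$ changes. We have $N=3p+1\leq\min(4p,4^p)$. Thus~\eqref{eq:speed} holds whenever
\begin{equation}\label{eq:final}
s>64\cdot384\cdot w\,\Lambda^{1/p}.
\end{equation}
It remains to insert the weights from Lemmas~\ref{lem:lanes} and~\ref{lem:simpleclock}.
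\end{proof}

\begin{cor}\label{cor:tight}
For implicit deadlines, let $Q(s,\Lambda)$ be the least $q$ such that $(q,s)$ suffices for $\Lambda$. There is an absolute constant $s_0$ such that, for all $s\geq s_0$ and $\Lambda\geq s^2$,
\[
\frac29\cdot\frac{\log\Lambda}{\log s}\leq Q(s,\Lambda)\leq8\cdot\frac{\log\Lambda}{\log s}+3.
\]
\end{cor}
\begin{proof}
Choose $s_0>(64\cdot384\cdot65)^2$, and let $X=\log\Lambda/\log s\geq2$. With $c=p=\lceil2X\rceil$, we have $\Lambda^{1/p}\leq\sqrt s$, so~\eqref{eq:final} holds for $w=65$. Hence $Q\leq4p-1\leq8X+3$.

Theorem~\ref{thm:lower} gives $(8s)^{2Q+1}>\Lambda$. Since $8s\leq s^{3/2}$, we get $2Q+1>2X/3>1$. Thus $Q\geq1$ and $3Q\geq2Q+1>2X/3$.
\end{proof}

For constrained deadlines and large $\Lambda$, the choice $q=\lceil\log_2\Lambda\rceil$ gives a speedup factor of $O(\log\log\Lambda)$. If only promotions are permitted, one can take $c=1$ and $p=\lfloor(q-1)/2\rfloor$. For each fixed $q\geq3$, Theorem~\ref{thm:upper} and Lemma~\ref{lem:simpleclock} then give a speedup factor of $O(\Lambda^{1/p})$, with a constant that depends on $q$.

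\section{Realization of the Level Scheduler}
\label{sec:realization}

Algorithm~\ref{alg:levels} uses the same ready queue as an EL scheduler, with the negated level as the key. It does not need to store the history. The backlog $B_h$ is a counter that grows at rate $1-\eps$ while a job of level at least $h$ runs. Otherwise it shrinks at rate $\eps$ until it reaches zero. Clocks, work counters and backlogs are piecewise linear, so they can be updated at scheduling events.

For implicit deadlines, the lanes are computed offline. Feasibility requires $\delta_i\leq1$, so there are at most $n^2$ copies. A minimum chain partition of them can be found in polynomial time by bipartite matching. If it has $k$ lanes, the proof of Lemma~\ref{lem:lanes} gives weight $w=k/n$ without assuming online feasibility. Inequality~\eqref{eq:speed} is then a sufficient schedulability test. We have not implemented the scheduler, and our model ignores run-time overheads.

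\section{Conclusion}
\label{sec:conclusion}

For dynamic self-suspending tasks on one processor, the number of priority changes per job governs how close a priority scheduler can come to the best deterministic online scheduler. With constrained deadlines, tuning the priority points of an EL scheduler gains at most a factor of $4$ over TFP, whereas each further priority change can gain an unbounded factor. With implicit deadlines, $\Theta(\log\Lambda/\log s)$ changes are necessary and sufficient at every sufficiently large speed $s\leq\sqrt\Lambda$.

Three questions remain open. For fixed $q\geq3$, the exact exponent of $\Lambda$ lies between $1/(2q+1)$ and $1/\lfloor(q-1)/2\rfloor$. For constrained deadlines, we do not know whether the factor $\log(q+2)$ is needed. For arbitrary deadlines, our lower bound still applies, but we prove no upper bound.

\end{document}
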